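# Finite-State Reweighted Belief Propagation for Exact Likelihood Fusion in Anonymous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted belief propagation (BP) can fuse likelihoods over a network with cycles, but it uses real-valued states and its speed depends on the spectral gap. We ask what can be decided, and how fast, when the nodes are identical deterministic finite automata. We consider static, connected, synchronous networks of bounded degree, with $N$ nodes, diameter $D$, and a finite observation alphabet. We prove that the nodes can stabilize on a finite-valued function of the observation counts if and only if it is invariant under scaling of the counts and computable in linear space from their binary expansions. Majority, and every rule given by signs of integer linear forms, takes $O(D\log N)$ rounds. This order is optimal for majority, even with unlimited memory, when $C\log N\le D\le N^{1-\delta}$ for a large constant $C$ and a fixed $\delta>0$. For positive rational likelihoods, the exact maximum likelihood decision takes $O(D\log N)+(\log N)^{O(1)}$ rounds. We also give an exact characterization for graphs of unbounded degree, with port numbers and memory proportional to the degree.

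## I. Introduction

In distributed likelihood fusion, every node of a network observes the same unknown variable, and the nodes must agree on an inference based on all the observations. Lindberg, Hendrickx, and Wymeersch [1] wrote uniformly reweighted BP for this problem as a linear system. They recovered finite-time convergence on trees and found the best weight on regular graphs. For general graphs they suggested building a spanning tree or making the graph regular. Both remedies have a cost. Identical deterministic nodes cannot in general select a spanning tree, as a cycle with equal observations shows. On a regular graph, the best weight and the resulting rate depend on the spectral gap, which can be polynomially small even when the diameter is logarithmic. This leaves a basic question: can simple identical nodes fuse their observations exactly on a graph with cycles, nearly as fast as BP does on a tree?

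Earlier answers fall into two classes. In the first, the nodes store real numbers or have memory that grows with the network. Accelerated linear schemes need global information and converge only asymptotically [3], [4]. Exact averages can be computed by merging masses [5], in $O(N)$ rounds with messages of polynomial size [6], or in $O(ND)$ rounds with logarithmic messages when the diameter is known [7]. Hendrickx [8] showed that two nodes that can be distinguished at all are distinguished by their views of depth $O(D\log(N/D))$, and this is tight [9]. Such views are large objects.

In the second class, the nodes are finite automata. Hendrickx, Olshevsky, and Tsitsiklis [10] studied this model with port numbers. They showed that a computable function depends only on the frequencies of the inputs. They computed the functions described by rational linear inequalities, through an averaging algorithm that takes $O(N^2)$ rounds, and they showed how to approximate other functions. Czerner *et al.* [11] obtained the same necessary condition without port numbers, and computed homogeneous threshold predicates when the degree is bounded. To our knowledge, neither an exact characterization nor a time bound close to the diameter is known in either model. The gap matters for fusion, because log-likelihood ratios are usually irrational. Even for the likelihoods $(1/2,1/2)$ and $(3/4,1/4)$, the maximum likelihood (ML) rule is not a rational linear inequality.

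We close the gap in both models. Our contributions have three parts.

(i) On bounded-degree graphs without port numbers, finite automata compute exactly the scale-invariant rules that can be evaluated in space $O(\log N)$. Rules given by integer linear forms take $O(D\log N)$ rounds. For majority this is optimal when $C\log N\le D\le N^{1-\delta}$.

(ii) On the same graphs, finite automata reach the exact ML decision for any positive rational likelihoods in $O(D\log N)+(\log N)^{O(1)}$ rounds.

(iii) With port numbers, memory proportional to the degree, and no degree bound, the computable rules are exactly the scale-invariant ones that can be evaluated in space $O(N)$. Rules given by integer linear forms take $O((D+\log N)\log N)$ rounds.

The algorithm runs tree-reweighted BP [2] toward a set of roots, one digit at a time. If the roots disagree, two more passes of BP discard a third of them. This step needs no counter and no estimate of $N$ or $D$. Several other ingredients are borrowed: ending with equal totals at several nodes [5], local synchronization [12], redundant digits [13], and using the network as a Turing tape [14].

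Section II states the model. Section III describes the algorithm, and Section IV implements it with finitely many states. Section V contains the main theorems, and Section VI concludes. Longer proofs are in the appendices.

### Notation

Vectors are boldface and sets are calligraphic. The indicator of a statement $\mathsf P$ is $\mathbb I_{\{\mathsf P\}}$. Constants in upper bounds may depend on the degree bound, the alphabet, and the decision rule, but not on the graph.

## II. Problem Formulation

The network is a fixed, simple, connected, undirected graph with node set $\mathcal V$, $N\ge3$ nodes, and diameter $D$. Except in Section V-D, all degrees are at most a fixed $\Delta\ge3$, so that $\log N=O(D)$.

Node $v$ observes $y_v\in\{1,\dots,Q\}$. The observations are independent given a variable $\theta$ with finitely many values, and they share the law $p(y|\theta)$. Sensors of finitely many types are covered by including the type in $y_v$. If $n_y$ nodes observe $y$, the global log-likelihood is

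$$\sum_{y=1}^Q n_y\log p(y|\theta).\tag{1}$$

A *decision rule* $f$ maps each count vector $\boldsymbol n=(n_1,\dots,n_Q)$ with total at least 3 to an element of a finite set. It is *scale invariant* if $f(m\boldsymbol n)=f(\boldsymbol n)$ for all integers $m\ge1$. It is *linear* if it is determined by the signs of finitely many homogeneous linear forms in $\boldsymbol n$ with integer coefficients. Majority is linear, and so is the average observation rounded to a fixed precision.

All nodes run the same deterministic finite automaton. The initial state of $v$ depends only on $y_v$. In each round, every node broadcasts its state, and then updates it as a function of its own state and the multiset of its neighbors' states. Each state has an output. The automaton may depend on $\Delta$, $Q$, and $f$, but on nothing else.

The automaton *computes* $f$ if, on every admissible graph and for all observations, every output equals $f(\boldsymbol n)$ from some round on. That round is its running time. As usual for consensus, the nodes need not detect that their outputs are final.

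## III. Solution Approach

### A. Reweighted Belief Propagation Toward a Root Set

Let $\mathcal T$ be a nonempty set of *roots*. The *depth* $j(v)$ is the distance from $v$ to $\mathcal T$. The neighbors of $v$ at depth $j(v)-1$ are its *parents*, and there are $p(v)$ of them. Its neighbors at depth $j(v)+1$ are its *children*. Its *descendants* are the nodes reached by repeatedly passing to a child, including $v$ itself. The *height* $h(v)$ is the length of the longest such path.

Give the edge from $u$ to each of its parents the weight $\rho=1/p(u)$, and give all other edges weight zero. These are the edge appearance probabilities of the forest in which every nonroot picks a parent uniformly at random.

For equality constraints and inputs $x_v$, reweighted BP in the log-domain has beliefs $b_v=x_v+\sum_u\rho_{uv}m_{u\to v}$ and messages $m_{u\to v}=b_u-m_{v\to u}$ [1, App. A]. Start from zero messages, and update only the messages to parents, deepest first. This gives

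$$b_v=x_v+\sum_{u\text{ child of }v}\frac{b_u}{p(u)}.\tag{2}$$

We call (2) a *sweep* toward $\mathcal T$. By induction, the beliefs at depth $j$ sum to the total input at depths $j$ and larger. In particular,

$$\sum_{s\in\mathcal T}b_s=\sum_{v\in\mathcal V}x_v.\tag{3}$$

Perform $Q$ sweeps, with inputs $x_v=\mathbb I_{\{y_v=y\}}$ for $y=1,\dots,Q$. If all roots obtain the same vector of beliefs, then (3) shows that this vector is $\boldsymbol n/|\mathcal T|$. That is enough to evaluate a scale-invariant rule. The task is therefore to find a root set that agrees.

### B. Selecting the Roots

Suppose that a root set $\mathcal S$ has been split into two nonempty parts, $\mathcal S_+$ and $\mathcal S_-$. The nodes do not know which part is smaller. The following two sweeps make that knowledge unnecessary. Unspecified inputs are zero.

- Sweep toward $\mathcal S_-$, with input $2$ on $\mathcal S_+$ and $-1$ on $\mathcal S_-$. Let $\mathcal Z$ be the set of roots with nonnegative belief.
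- Sweep toward $\mathcal S_+$, with input $1$ on $\mathcal S_-\setminus\mathcal Z$ and $-2$ on $\mathcal S_+$. Let $\mathcal Z'$ be the set of roots with nonnegative belief.

**Proposition 1.** *The set $\mathcal Z\cup\mathcal Z'$ is nonempty and has at most $\frac23|\mathcal S|$ elements.*

*Proof.* In the first sweep $b_s=2a_s-1$, where the numbers $a_s\ge0$ sum to $|\mathcal S_+|$. Hence $|\mathcal Z|\le2|\mathcal S_+|$. In the same way, $|\mathcal Z'|\le(|\mathcal S_-|-|\mathcal Z|)/2$. Since also $|\mathcal Z|\le|\mathcal S_-|$, we have $|\mathcal Z|\le\frac13|\mathcal S_-|+\frac43|\mathcal S_+|$. Therefore

$$|\mathcal Z|+|\mathcal Z'|\le\tfrac12\big(|\mathcal S_-|+|\mathcal Z|\big)\le\tfrac23|\mathcal S|.$$

If $\mathcal Z$ is empty, then (3) gives $2|\mathcal S_+|-|\mathcal S_-|<0$. The beliefs of the roots in the second sweep then have a positive sum, so $\mathcal Z'$ is nonempty. ∎

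### C. The Algorithm

Let LAYER$(\mathcal T)$ denote a flood from $\mathcal T$ that identifies parents and children. If $\mathcal T$ is empty, the nodes wait for this flood forever. The algorithm starts with $\mathcal S=\mathcal V$ and repeats the following steps.

1. Run LAYER$(\mathcal S)$.
2. Perform the $Q$ sweeps and compare the roots. This splits $\mathcal S$ into $\mathcal S_+\neq\emptyset$ and $\mathcal S_-$, where $\mathcal S_-$ is empty only if all roots agree.
3. Run LAYER$(\mathcal S_-)$. While waiting for the flood, evaluate $f$ on the beliefs from step 2.
4. Compute $\mathcal Z$.
5. Run LAYER$(\mathcal S_+)$.
6. Compute $\mathcal Z'$, and set $\mathcal S=\mathcal Z\cup\mathcal Z'$.

The algorithm succeeds by waiting forever in step 3. No node ever has to establish that a set is empty.

## IV. Finite-State Implementation

Three obstacles remain. The nodes cannot count rounds, a belief may have of the order of $D$ digits, and no node can store a belief in order to compare it with another.

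### A. Routines

A *routine* starts from a label at each node, taken from a finite set. Each node runs one or two finite-state *processes*, of kinds "up" and "down", whose states include the label and the kind. Two processes are *linked* if they are of the same kind and sit at adjacent nodes, or if they sit at the same root.

A process $\xi$ has an integer *wake-up time* $o(\xi)$, and is in its initial state at all times up to $o(\xi)$. At each later time, its state is a function of its own previous state and the multiset of previous states of its linked processes. It may *halt*, after which its state is frozen.

We require that the label determines $o(\xi)$ modulo 9, and that the wake-up times of linked processes differ by at most 4. The *duration* of the routine is the time from the first wake-up to the last halt. Unless stated otherwise, there is one process per node and it wakes at time 0.

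**Lemma 2.** *Let a finite list of routines be repeated cyclically, each node obtaining its next label from its final states. A single automaton executes this sequence, with the following guarantees.*

*(i) If the first $i$ routines have finite durations $t_1,\dots,t_i$, then all nodes have entered routine $i+1$ by round $t=\sum_{l\le i}(t_l+2)$.*

*(ii) Suppose also that in routine $i+1$ all wake-up times are zero and no process halts. Then, from round $t+r$ on, every node holds the state that it has in that routine at some time at least $r$.*

*Proof.* See Appendix A. ∎

LAYER$(\mathcal T)$ is a routine. The nodes of $\mathcal T$ halt at once, with depth 0. Any other node waits until a neighbor has halted. It then records that neighbor's depth plus one, modulo 9, records the number of halted neighbors as $p(v)$, and halts. The duration is at most $D+1$ if $\mathcal T\ne\emptyset$. If $\mathcal T=\emptyset$, no process halts.

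### B. Sweeping One Digit at a Time

Let $M=4\,\Delta!$, so that every $p(u)$ divides $M$. We transmit beliefs in base $M$, starting at the radix point and moving outward in both directions.

**Lemma 3.** *Suppose that LAYER$(\mathcal T)$ has been run with $\mathcal T\neq\emptyset$, and that the inputs are integers with $|x_v|\le2$. There are integers $d_v(i)$ such that*

$$b_v=\sum_{|i|\le h(v)}d_v(i)M^i,\qquad|d_v(i)|\le3(M-1),\tag{4}$$

*which are nonnegative if all inputs are. Put $d_v(i)=0$ for $|i|>h(v)$. Define item $k\ge0$ of $v$ as the pair $(d_v(k),d_v(-k))$, with a flag that is set when $k\ge h(v)$. A routine of duration $O(D)$ makes item $k$ available at $v$ at time $3k-4j(v)$, and tells each root whether its belief is nonnegative.*

*Proof.* See Appendix B. ∎

This implements steps 4 and 6.

### C. Comparing the Roots

Run the $Q$ sweeps of step 2 together, and combine their $k$th items into a single item. The *stream* of a root $s$ is the sequence of its items $0,\dots,h(s)$. It determines the height of $s$ and its $Q$ beliefs.

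**Lemma 4.** *Suppose that LAYER$(\mathcal S)$ has been run with $\mathcal S\ne\emptyset$. Two routines of duration $O(D)$ split $\mathcal S$ into $\mathcal S_+$ and $\mathcal S_-$, with the following properties.*

*(i) $\mathcal S_+$ is nonempty.*

*(ii) If $\mathcal S_-$ is empty, all roots have the same stream and the same height $h$. In that case each node at depth $j$ has stored item $j$ of this stream, and knows whether it has a descendant at depth $h$.*

*Proof.* See Appendix C. ∎

## V. Computable Rules and Convergence Time

### A. Graphs of Bounded Degree

**Theorem 5.** *Fix $\Delta\ge3$, $Q$, and a decision rule $f$.*

*(a) Some automaton computes $f$ on all connected graphs of maximum degree at most $\Delta$ if and only if $f$ is scale invariant and a deterministic Turing machine computes $f(\boldsymbol n)$, from the binary expansions of the counts, in linear space.*

*(b) Let $f$ be scale invariant, and let a one-tape machine compute it in linear space and in time $T(m)$ on $m$-bit inputs, with $T$ nondecreasing. Then, for some constant $c$, an automaton computes $f$ in*

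$$O\big(D\log N+T(c\log N)\big)$$

*rounds. In particular, every linear rule is computed in $O(D\log N)$ rounds.*

*Proof.* Necessity in (a) is proved in Appendix D. Sufficiency follows from (b), which we now prove.

*The loop.* Execute the algorithm of Section III-C by Lemma 2. By Lemmas 3 and 4, an iteration with $\mathcal S_-\ne\emptyset$ takes $O(D)$ rounds. By Proposition 1, it replaces $\mathcal S$ with a nonempty set of at most two thirds its size. So after at most $\log_{3/2}N$ complete iterations, step 2 returns $\mathcal S_-=\emptyset$. All nodes enter step 3 within $O(D\log N)$ rounds, and they never leave it.

In earlier iterations, the evaluation of $f$ in step 3 may produce meaningless states. This is harmless, since it uses separate registers and stops when the flood arrives. It remains to describe the evaluation in the last iteration, using the layers found in step 1.

*The tape.* Call a node a *tape node* if it has a descendant at depth $h$. By Lemma 4, all roots are tape nodes. All parents of a tape node are tape nodes, and a tape node at depth less than $h$ has a child that is a tape node.

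Let every tape node at depth $j$ hold a copy of cell $j$, which initially contains item $j$. It reads cell $j-1$ from its parents and cell $j+1$ from those children that are tape nodes. By induction on time, all copies of a cell remain equal. The network thus simulates a one-tape machine with $h+1$ cells, at one step per round.

*The computation.* By (3), the tape represents the numbers $n_y/|\mathcal S|$ in the form (4). The machine first propagates the carries, in $O(h+1)$ steps, to obtain their ordinary base-$M$ expansions. A final carry is kept in cell $h$. Let $r\le h$ be the last cell that contains a nonzero digit.

We claim that $r\le\log_2N$. Each integer part is at most $N$. Each reduced denominator is at most $N$ and divides $M^h$. Every prime occurs in it with exponent at most $\log_2N$, so it divides $M^{\lfloor\log_2N\rfloor}$. This proves the claim.

The vector $\boldsymbol u=M^{r+1}\boldsymbol n/|\mathcal S|$ is therefore an integer vector with $O(r+1)$ bits and total at least 3. It has a common multiple with $\boldsymbol n$, so $f(\boldsymbol u)=f(\boldsymbol n)$. The machine converts $\boldsymbol u$ to binary in $O((r+1)^2)$ steps and then computes $f(\boldsymbol u)$. With a large enough tape alphabet, this fits in cells $0,\dots,r$. The result is carried to cell 0 and adopted by the roots. Every other node copies the output of its parents.

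By Lemma 2(ii), the evaluation adds $O(D+\log^2N+T(c\log N))$ rounds, and $\log^2N=O(D\log N)$. Finally, a linear rule has $T(m)=O(m^2)$. ∎

**Remark 6.** The proof of Lemma 2 uses simultaneous updates only for its time bounds. Part (a) therefore also holds if an adversary chooses which nodes update at each step, provided that every node updates infinitely often. This is the adversarial setting of [11].

### B. The Exact Maximum Likelihood Decision

**Corollary 7.** *Let all $p(y|\theta)$ be positive rational numbers. On connected graphs of maximum degree at most $\Delta$, a finite automaton computes the exact set of maximizers of (1) in $O(D\log N)+(\log N)^{O(1)}$ rounds.*

*Proof.* The rule is scale invariant. Comparing two values of $\theta$ means finding the sign of $\Lambda=\sum_yn_y\log\alpha_y$, where the $\alpha_y$ are fixed positive rationals. By the theorem of Baker and Wüstholz [15], there is a constant $A$, depending only on the $\alpha_y$, such that either $\Lambda=0$ or $|\Lambda|\ge N^{-A}$.

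It therefore suffices to know each $\log\alpha_y$ to within $N^{-A-1}/4$. Use the series

$$\log\alpha=2\sum_{k\ge0}\frac{z^{2k+1}}{2k+1},\qquad z=\frac{\alpha-1}{\alpha+1}.$$

This takes $O(\log N)$ terms in fixed-point arithmetic with $O(\log N)$ bits. The computation uses linear space and polynomial time in the input length, so Theorem 5(b) applies. ∎

With a uniform prior, this is also the maximum a posteriori decision. With other priors that decision is generally not scale invariant, and then Theorem 5(a) rules it out.

### C. A Lower Bound

The factor $\log N$ is not caused by the restriction to finitely many states. The construction below follows the idea of [9], where a difference between two nodes has to cross many long paths before it becomes visible. Here the hidden information must also reverse the majority.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $C\log N\le D\le N/C$. Every deterministic algorithm for identical nodes that computes the majority of binary observations needs $\Omega(D\log(N/D))$ rounds on some graph with maximum degree 3, at most $N$ nodes, and diameter at most $D$. This holds even with unlimited memory and message size.*

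*Proof.* See Appendix E. ∎

The bound for linear rules in Theorem 5 thus has optimal order when $C\log N\le D\le N^{1-\delta}$, for any fixed $\delta>0$.

### D. General Graphs with Port Numbers

We now turn to the setting of [10]. There is no bound on the degree, but each node numbers its links locally and can tell them apart. A node of degree $k$ has $O(k)$ bits of memory and sends $O(1)$ bits over each link per round. Nodes of equal degree run the same automaton. The output must be correct for every numbering of the links.

**Theorem 9.** *In this model, a decision rule is computable on all connected graphs if and only if it is scale invariant and a deterministic Turing machine computes it in space $O(N)$, where $N=\sum_yn_y$. Every linear rule is computed in $O((D+\log N)\log N)$ rounds.*

*Proof.* See Appendix F. ∎

## VI. Conclusion

We showed that reweighted BP, with weights that the network selects for itself, gives exact decisions on graphs with cycles using only finitely many states per node. The computable rules are the scale-invariant ones that fit in space $O(\log N)$ for broadcast on bounded-degree graphs, and in space $O(N)$ when port numbers are available. Linear rules are computed within a logarithmic factor of the diameter on bounded-degree graphs, whatever the spectral gap.

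The results have limits. The automata are large, and we make no claim about their practical performance. They need a static graph and correct initial states, and they output a decision rather than the full posterior. When $D=N^{1-o(1)}$, a gap of at most a factor $\log N$ remains between our upper and lower bounds.

## Appendix A: Proof of Lemma 2

Each process $\xi$ has a virtual clock $\tau(\xi)$, initially $o(\xi)$. It stores its current and previous states, both initially equal to its initial state. After entering a routine, a node waits until all its neighbors have entered that routine too.

From then on, a process with clock $\tau$ *moves* whenever each linked process either has clock at least $\tau$ or has *retired*. A halted process moves by retiring. Any other process moves by computing its state at time $\tau+1$ and advancing its clock. For a linked process $\xi'$, it uses the current state if $\tau(\xi')=\tau$ or if $\xi'$ has retired, and the previous state otherwise. Once all its processes have retired, a node enters the next routine and keeps their final states.

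*Correctness.* We check that the state used is that of $\xi'$ at time $\tau$. If $\xi'$ has retired, it did so with a clock at most $\tau$, and its state is frozen. Suppose that it has not retired and that $\tau(\xi')>\tau$. If it has moved, then $\tau(\xi')=\tau+1$, because its last move required $\tau\ge\tau(\xi')-1$. If it has not moved, it is still in its initial state at time $\tau$. In both cases its stored previous state is the right one.

*Finitely many states.* The clocks of linked unretired processes initially differ by at most 4. A process advances only when its clock does not exceed the other, so this bound persists. Clocks can therefore be stored modulo 9. A node cannot leave a routine before all its neighbors have entered it, so the routine numbers of neighbors differ by at most one. It suffices to store this number modulo 3, the position in the list, and the final states of one preceding routine.

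*Time.* Suppose that all nodes have entered a routine by round $t$, and let $o_{\min}$ be its earliest wake-up time. By round $t+r$, every process has retired or has clock at least $o_{\min}+r$. This follows by induction, because an unretired process with the smallest clock can always move. Both (i) and (ii) follow. ∎

## Appendix B: Proof of Lemma 3

*Digits.* We define $d_v$ by induction on the height. For $i\in\mathbb Z$, let

$$e_v(i)=x_v\mathbb I_{\{i=0\}}+\sum_{u\text{ child of }v}\frac{M}{p(u)}\,d_u(i+1).$$

This is an integer, and $|e_v(i)|\le2+3\Delta M^2<M^3$. Expand its absolute value in base $M$ and restore the sign, to get

$$e_v(i)=e_v^0(i)+e_v^1(i)M+e_v^2(i)M^2,\qquad|e_v^l(i)|\le M-1.$$

Set

$$d_v(i)=e_v^0(i)+e_v^1(i-1)+e_v^2(i-2).$$

Then $|d_v(i)|\le3(M-1)$, and $\sum_id_v(i)M^i=\sum_ie_v(i)M^i=b_v$ by (2). Nonnegative inputs give nonnegative digits.

If $h(v)=0$, only $d_v(0)$ can be nonzero. If $h(v)=1$, then $e_v$ is supported on $\{-1,0\}$ and $|e_v(0)|\le2$, so $d_v$ is supported on $[-1,1]$. If $h(v)\ge2$, then $e_v$ is supported on $[-h(v),h(v)-2]$, so $d_v$ is supported on $[-h(v),h(v)]$. This proves (4).

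*Schedule.* The digits in item $k$ of $v$ depend only on $x_v$, on $\min(k,3)$, and on the children's values of $p$ and their items $k-1$, $k$, and $k+1$. For $k=0$, items 0 and 1 suffice. Item $k$ is flagged exactly when $v$ has no children, or when $k\ge1$ and item $k-1$ of every child is flagged.

The up process of a node at depth $j$ wakes at time $-4j-1$. It produces item $k$ at time $3k-4j$ and keeps its last three items. A child produces item $k+1$ at time $3k-4j-1$, so exactly the required items are available.

The process halts after producing item $h(v)+3$, three items after its first flag. Its last three items are then zero and flagged, as all later items would be. The wake-up times meet the requirements of Section IV-A, and the duration is $O(D)$.

*Sign.* For a digit $d$, let $g_d(a)=\lfloor(a+d)/M\rfloor$. This function maps $\{-4,\dots,4\}$ into itself. A root $s$ stores the map

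$$G_0=g_{d_s(0)},\qquad G_k=g_{d_s(k)}\circ G_{k-1}\circ g_{d_s(-k)},$$

which is one of finitely many. Ordinary carry propagation gives

$$G_k(0)=\Big\lfloor M^{-k-1}\sum_{|i|\le k}d_s(i)M^i\Big\rfloor.$$

At the first flagged item, $G_k(0)\ge0$ if and only if $b_s\ge0$. ∎

## Appendix C: Proof of Lemma 4

Fix a total order on items, and order streams lexicographically. No stream is a proper prefix of another, because exactly its last item is flagged.

*Elimination.* All nodes start *active*. At stage $k=0,1,\dots$, each active node acts as follows.

- A root holds its own item $k$. A nonroot holds the largest item held by a parent at this stage, and is *eliminated* if there is none.
- The node is eliminated if a neighbor holds a larger item at this stage.
- Otherwise, it *finishes* if its item is flagged.

Eliminated and finished nodes hold no items at later stages. No node is active after stage $D$, since all heights are at most $D$. Let $\mathcal S_-$ consist of the roots that have an eliminated descendant, and let $\mathcal S_+=\mathcal S\setminus\mathcal S_-$.

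Two facts hold at every stage $k$. First, adjacent nodes that both hold an item held equal items at all earlier stages, since otherwise one would have been eliminated. Second, the items held by a node at stages $0,\dots,k$ form a prefix of some root's stream. This follows by induction on the depth: by the first fact, the node agrees with the parent from which it takes item $k$.

*Part (i).* Let $s^*$ be a root with the largest stream $z^*$. We show that every descendant $v$ of $s^*$ holds the items of $z^*$ and is never eliminated. Use induction on $k$, and within a stage on the depth. Either $v=s^*$, or some parent of $v$ holds $z^*(k)$. Any neighbor of $v$ that holds an item at stage $k$ has the prefix $z^*(0),\dots,z^*(k-1)$, by the first fact. By the second fact and the maximality of $z^*$, its item is at most $z^*(k)$. So $v$ holds $z^*(k)$ and is not eliminated. Hence $s^*\in\mathcal S_+$.

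*Part (ii).* If $\mathcal S_-$ is empty, no node is eliminated, because every node descends from a root. By connectivity, all nodes hold the same item at each stage and finish together. So all streams are equal, and the largest depth is their common height $h$.

To store the items, a root stores the item it holds at stage 0. A nonroot stores the item it holds at stage $k+1$ if a parent stored the item of stage $k$. In the present case, a node at depth $j$ stores item $j$, and this item is flagged exactly when $j=h$.

*Schedule.* The first routine runs the up processes of Lemma 3 together with down processes. The down process at depth $j$ wakes at time $j$. It takes its item for stage $k$ at time $3k+j+1$, and displays it for three time steps, with a bit saying whether the item was stored. Its source is ready one step earlier: a parent at time $3k+j$, or the up process of a root at time $3k$.

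At time $3k+j+2$, all neighbors are displaying their items for stage $k$. The comparison is made at time $3k+j+3$. An eliminated or finished process clears its display and halts at time $3k+j+4$. The duration is $O(D)$.

In the second routine, each node halts once all its children have halted. It records whether some descendant was eliminated and whether some descendant stored a flagged item. This takes at most $D+1$ steps and supplies the remaining information. ∎

## Appendix D: Necessity in Theorem 5

Suppose that an automaton computes $f$.

*Scale invariance.* This is the covering argument of [10], [11]. Place observations with counts $\boldsymbol n$ on a cycle, and repeat the same pattern $m$ times on a cycle $m$ times as long. Corresponding nodes have equal states in every round. Hence $f(m\boldsymbol n)=f(\boldsymbol n)$.

*Space.* For every nonzero $\boldsymbol n$, we build a rooted tree whose observations have counts $\boldsymbol n$. If all $n_y\le3$, take a path rooted at one end. Otherwise, choose $y$ with $n_y\ge4$. Let $\boldsymbol a$ be $\boldsymbol n$ reduced modulo 2, with 2 added to coordinate $y$. The vector $\boldsymbol n'=(\boldsymbol n-\boldsymbol a)/2$ is nonnegative, integral, and nonzero. Take a path with counts $\boldsymbol a$, rooted at its first node, and attach two copies of the tree for $\boldsymbol n'$ to its last node.

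The tree has maximum degree at most 3 and $O(\log N)$ levels. Nodes on the same level have the same observation and the same number of children. They therefore have the same state in every round.

A Turing machine can construct the list of levels and simulate the automaton in space $O(\log N)$, with one state per level. There are $2^{O(\log N)}$ configurations. After that many rounds, which can be counted in the same space, the run has entered its final cycle. On that cycle every output equals $f(\boldsymbol n)$. The binary input has length $\Theta(\log N)$, so the space used is linear. ∎

## Appendix E: Proof of Theorem 8

*A family of permutations.* Let $L\ge2$ be even and let $\mathcal W=\{0,1,2\}^L$. For $w\in\mathcal W$, let $\pi(w)$ be the parity of the number of zeros in $w$. A *gate* is a permutation of $\{0,1,2\}^2$ that preserves the parity of the number of zeros. Define two sets of permutations of $\mathcal W$.

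- Elements of $\Gamma_1$ apply a gate to each coordinate pair $(1,2),(3,4),\dots,(L-1,L)$.
- Elements of $\Gamma_2$ apply a gate to each pair $(2,3),\dots,(L-2,L-1)$, and an arbitrary permutation of $\{0,1,2\}$ to coordinate 1.

The set $\Gamma=\Gamma_1\cup\Gamma_2$ is closed under inverses and has $2^{O(L)}$ elements. It has two further properties.

(P1) *Any $w$ can be mapped to any $w'$ by an element of $\Gamma_2$ followed by an element of $\Gamma_1$.* Let $z_k$ be the parity of the number of zeros in coordinates $k,\dots,L$. A gate on $(k-1,k)$ changes only $z_k$ and can give it either value. The permutation of coordinate 1 does the same for $z_1$. So an element of $\Gamma_2$ can make $z_1,z_3,\dots,z_{L-1}$ agree with their values for $w'$. Each pair $(1,2),\dots,(L-1,L)$ then has the same parity as in $w'$, and an element of $\Gamma_1$ completes the map.

(P2) *If $w$ and $w'$ agree in their first $k\ge1$ coordinates and $g\in\Gamma$, then $gw$ and $gw'$ agree in their first $k-1$ coordinates, and $g$ changes both parities or neither.* Indeed, gates act on adjacent coordinates, and only the action on coordinate 1 can change $\pi$.

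*The graph.* Take a balanced binary tree with $2|\Gamma|$ leaves. For each $g\in\Gamma$, join a separate pair of leaves by a path of length $\ell$. Orient one edge of that path and mark it with $g$. Call the resulting graph $H$.

The network has the nodes $(u,w)$, where $u$ is a node of $H$ and $w\in\mathcal W$. An unmarked edge $uu'$ gives the edges between $(u,w)$ and $(u',w)$. An edge from $u$ to $u'$ marked $g$ gives the edges between $(u,w)$ and $(u',gw)$. The network has maximum degree 3 and at most $\ell\,2^{O(L)}$ nodes. By (P1), its diameter is at most $4\ell+O(L)$.

Consider two runs. In the first, node $(u,w)$ observes $\pi(w)$. In the second, it observes $1-\pi(w)$. Since $\sum_w(-1)^{\pi(w)}=(2-1)^L=1$, the runs have opposite strict majorities.

*Indistinguishability.* Let $u_0$ be the root of the binary tree. Choose $w$ and $w'$ that differ only in coordinate $L$ and have opposite parities. Consider a walk in $H$ from $u_0$ to $u$, of length at most $(L-1)\ell$. Its lifts from $(u_0,w)$ and $(u_0,w')$ end at $(u,\gamma w)$ and $(u,\gamma w')$. Here $\gamma$ is the product of the marks crossed, inverted when crossed backward.

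Removing backtracking steps does not change $\gamma$. A nonbacktracking walk must traverse a whole path before it can enter another, so $\gamma$ is a product of at most $L-1$ elements of $\Gamma$. By (P2), $\pi(\gamma w)\neq\pi(\gamma w')$. Thus $(u,\gamma w)$ has the same observation in the first run as $(u,\gamma w')$ has in the second.

By induction on $t$, these two nodes have the same state after $t$ rounds whenever the length of the walk plus $t$ is at most $(L-1)\ell$. In particular, $(u_0,w)$ and $(u_0,w')$ give the same output in round $(L-1)\ell$ of their respective runs. One of these outputs is wrong.

Finally, take $\ell=\lfloor D/8\rfloor$, and take $L$ as large as the bound of $N$ nodes permits. For $C$ large enough, the hypotheses give $L\ge2$, $L=\Theta(\log(N/D))$, and $4\ell+O(L)\le D$. ∎

## Appendix F: Proof of Theorem 9

*Necessity.* Number the links of a cycle consistently with an orientation. The covering argument of Appendix D gives scale invariance. A cycle of $N$ nodes has $2^{O(N)}$ configurations, so the simulation in that appendix takes space $O(N)$.

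*Sufficiency.* We use the algorithm of Section III-C with the following changes.

In LAYER, each nonroot keeps only the parent with the smallest port number, and informs that parent. Parents, children, and descendants now refer to this forest, and $p(v)=1$. Equation (3) and Proposition 1 remain valid.

Beliefs are now integers. For nonnegative inputs, let item $k$ be the $k$th binary digit of the belief, flagged if all higher digits vanish. A node obtains it by adding its children's digits to a private carry, with its own input as the initial carry. The item is flagged exactly when all the children's items are flagged and the outgoing carries vanish. When several sweeps run together, one flag covers them all, and a stream ends at its first flagged item. The carry needs a number of bits logarithmic in the degree. To find the sign of a belief, the positive and negative inputs are summed separately and compared digit by digit.

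The schedules of Appendices B and C still apply. Streams have $O(\log N)$ items, so each routine that halts lasts $O(D+\log N)$ steps. The elimination argument of Appendix C is unchanged, since it uses only that a nonroot takes its item from a parent. Lemma 2 holds with the current and previous messages on each link in place of states.

Consequently, after $O((D+\log N)\log N)$ rounds, all nodes wait forever in step 3, and every tree of the forest has the count vector $\boldsymbol n/|\mathcal S|$.

For a linear rule, each root finds the required signs while its stream passes, using bounded carries. The result reaches all nodes within $D$ further rounds.

For a general rule, traverse each tree in depth-first order, following the port numbers, and assign one tape cell to each visit. A node of degree $k$ holds at most $k+1$ cells, and consecutive cells lie at adjacent nodes. Write each node's observation in the cell of its first visit. The tape has at least $N/|\mathcal S|$ cells. With a large enough alphabet, it supports the linear-space computation of $f(3\boldsymbol n/|\mathcal S|)=f(\boldsymbol n)$. The root adopts the result, and every other node copies its parent's output. ∎
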